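# The Limits of PolarQuant: Sharp High-Rate Constants for Angle-by-Angle Quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantizing key and value (KV) embeddings is a standard way to reduce the memory of a language model. PolarQuant rotates each embedding at random, converts it to $d-1$ angles along a binary tree, and rounds each angle with a scalar codebook. We determine the best squared error that this design can reach at high rate. We optimize over all binary trees, all codebooks within the ranges of the angles, all bit allocations and all encoders.

For $d$ a power of two and $b$ bits per angle on average, the optimal worst-case error on unit vectors is $(c_d+o(1))4^{-b}$ as $b\to\infty$, uniformly in $d$, with $c_d$ explicit. As $d$ grows, $c_d$ tends to $\pi^2$ for deterministic codes, to $\pi^2/3$ for random codebooks on a fixed tree, and to about $2.428$ when a random rotation is also allowed. In each case only the balanced tree attains $c_d$. The deterministic lower bound holds at every rate and comes from Poncelet's porism.

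Our construction also gives an unbiased quantizer with fixed-rate scalar codebooks, running time linear in $d$, and error at most $(2.67+o(1))4^{-b}$. Rotated Lloyd–Max quantization has constant $2.72$.

## 1 Introduction

An autoregressive Transformer keeps a key and a value vector for every past token, and for long contexts this cache dominates its memory. The vectors arrive one at a time, so a quantizer for them should be fast, have a fixed output length, and work on every input. In high dimension, the best possible squared error on unit vectors at $b$ bits per coordinate is $4^{-b}$. Practical schemes are compared by the constant in front of this quantity.

The most common design applies a random rotation and then a scalar quantizer to each coordinate. EDEN [2] and TurboQuant [3] reach the constant $\sqrt3\pi/2\approx2.72$ in this way. Feng et al. [4] obtain the same constant, without bias, in time $O(d\log d)$; see also [5]. Vector codebooks [6] and entropy coding [7] give smaller constants, but give up fixed-rate scalar quantization. Without the rotation, a fixed scalar alphabet has worst-case angular error tending to $\pi/2$ as $d$ grows [8].

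PolarQuant, due to Han, Kacham, Karbasi, Mirrokni and Zandieh [1], keeps scalar quantizers and changes the coordinates. Its main theorem gives relative squared error $\varepsilon$ on Gaussian vectors with $O(\log(1/\varepsilon))$ bits per coordinate. The authors compare this average-case bound with the worst-case bound of an $\varepsilon$-net. They also argue that the rotation removes the need for normalization, and that joint quantization of independent angles would gain nothing.

Polar quantizers have a long history. Bucklew and Gallagher [9] and Swaszek and Thomas [10] analyzed separate rounding of planar and classical spherical coordinates at high rate, for spherically symmetric sources in fixed dimension. These are the closest predecessors of our work. A similar calculation for triples of coordinates appears in [11]. Other constructions let one codebook depend on the value of another coordinate [12, 13], which PolarQuant does not do. The same tree of angles is used in quantum state preparation, where rounding errors are bounded level by level [14] and reduced by randomization [15].

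We know of no earlier lower bound for this design, beyond the general one of $4^{-b}$, that covers all trees and encoders and is uniform in the dimension.

### 1.1 Contributions

**Sharp Constants.** Theorem 1 gives matching high-rate upper and lower bounds in three settings. Their limits for large $d$ are as follows.

| Shared randomness | Optimal constant | Bits per coordinate above an optimal $\varepsilon$-net |
|---|---|---|
| None | $\pi^2\approx9.870$ | $1.651$ |
| Codebooks only, on a fixed tree | $\pi^2/3\approx3.290$ | $0.859$ |
| Codebooks and a rotation | $K_\infty\approx2.428$ | $0.640$ |

**The Optimal Tree.** In all three settings, the balanced tree of [1] is the only tree with the optimal constant.

**A Linear-Time Quantizer.** Rotating blocks of constant size is enough to approach $K_\infty$. Blocks of size $32$ give an unbiased quantizer with constant below $2.67$ (Corollary 1). For reconstruction error, this improves both the constant and the dependence of the running time on $d$ in [4, 5].

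## 2 Preliminaries

Throughout, $d=2^L\ge2$ and inputs are unit vectors in $\mathbb R^d$. As in [1], the norm is stored separately. The letters $c$ and $C$ denote positive absolute constants. We write $e(\theta)=(\cos\theta,\sin\theta)$ and $\operatorname{sinc}t=(\sin t)/t$. For a density $f$, we write $\|f\|_{1/3}=(\int f^{1/3})^3$.

**Fact 1** (Panter–Dite formula [16, Theorem 6.2]). *For a fixed density $f$ on a bounded interval, the least mean squared error of an $N$-point quantizer is $(1+o(1))\|f\|_{1/3}/(12N^2)$ as $N\to\infty$.*

**Fact 2** (Wyner [17]). *For fixed $\delta\in(0,\pi/2)$, the least number of caps of angular radius $\delta$ that cover $\mathbb S^{d-1}$ is $(\sin\delta)^{-d+o(d)}$.*

Thus unrestricted codes have worst-case error tending to $4^{-b}$ as $d\to\infty$.

**Fact 3** (Lévy concentration [18, Theorem 5.1.4]). *If $F$ is $1$-Lipschitz and $x$ is uniform on $\mathbb S^{d-1}$, then $\Pr[|F(x)-\mathbb EF|>t]\le2e^{-cdt^2}$.*

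## 3 Optimal Angle Codes

Section 3.1 defines the class of quantizers. Section 3.2 introduces two input distributions and finds the best tree for each. Section 3.3 gives the algorithm and the main theorems.

### 3.1 Polar Transformation Along a Tree

Let $T$ be a rooted binary tree whose leaves are the $d$ coordinates. Sums and products over $v$ run over its $d-1$ internal nodes. Let $n_v$ be the number of leaves below $v$, and let $x_v$ be the restriction of $x$ to those leaves. We always call the children of $v$ by the names $u$ and $w$, and put $p=n_u$, $q=n_w$ and $n=p+q$. The tree is *balanced* if $p=q$ at every node. In a balanced tree, level $\ell$ consists of the $d/2^\ell$ nodes with $n=2^\ell$.

The range of the angle at $v$ is
$$J_v=\{\theta\in\mathbb R/2\pi\mathbb Z:\ \cos\theta\ge0\text{ if $u$ is internal},\ \ \sin\theta\ge0\text{ if $w$ is internal}\}.$$
It consists of $m_v\in\{1,2,4\}$ quadrants. Each leaf child doubles $m_v$, so $\prod_v m_v=2^d$.

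Angles $\theta_v\in J_v$ determine unit vectors recursively:
$$y_i=1\ \text{ at a leaf } i,\qquad y_v=(\cos\theta_v\,y_u,\ \sin\theta_v\,y_w).\tag{1}$$
These are the polyspherical coordinates of [19]. The balanced tree gives the transformation of [1], with the same ranges.

**Definition 1** (Angle Code). An *angle code* $\mathcal C$ on $T$ is given by nonempty codebooks $\Theta_v\subset J_v$ of finite sizes $N_v$. Its codewords are the vectors $y_{\rm root}$ with every $\theta_v\in\Theta_v$. It has *rate $b$* if $\prod_vN_v\le2^{b(d-1)}$. Its error on a unit vector $x$ is
$$\operatorname{err}(x,\mathcal C)=\min_{y\in\mathcal C,\ s\ge0}\|x-sy\|^2 .$$

This definition allows the best encoder and a free scale factor. Taking infima over codes of rate $b$ on $T$, we set
$$\begin{aligned}
D_{\rm det}(T,b)&=\inf_{\mathcal C}\ \sup_x\ \operatorname{err}(x,\mathcal C),\\
D_{\rm rand}(T,b)&=\inf_{\text{random }\mathcal C}\ \sup_x\ \mathbb E\operatorname{err}(x,\mathcal C),\\
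D_{\rm rot}(T,b)&=\inf_{\text{random }(S,\mathcal C)}\ \sup_x\ \mathbb E\operatorname{err}(Sx,\mathcal C).
\end{aligned}$$
Here $S$ is an orthogonal matrix, and the pair $(S,\mathcal C)$ may have any joint law.

### 3.2 Two Distributions of Polar Angles

An *angle law* on $T$ is a family $f$ of densities $f_v$ on $J_v$ with $\mathbb E\cos^2\theta_v=p/n$. Drawing the angles independently and applying (1) gives a random unit vector with $\mathbb E\|x_v\|^2=n_v/d$. Define
$$a_v=\frac{n_v\|f_v\|_{1/3}}{12},\qquad \kappa(T,f)=\frac{d-1}{d}\Big(\prod_va_v\Big)^{1/(d-1)}.$$
As in classical bit allocation [20], the AM–GM inequality shows that every code of rate $b$ satisfies
$$\frac1d\sum_v\frac{a_v}{N_v^2}\ \ge\ \kappa(T,f)\,4^{-b}.\tag{2}$$

Our hard distribution for quantizers without a rotation is the *Poisson law*
$$f_v(\theta)=\frac1{|J_v|}\cdot\frac{1-r^2}{|1-re^{2i\theta}|^2},\qquad r=\frac{p-q}{n}.$$
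A function of $\cos2\theta$ has the same average on every quadrant. The Poisson kernel has average $1$ and first Fourier coefficient $r$. Hence $f_v$ is a density, and $\mathbb E\cos^2\theta_v=(1+r)/2=p/n$.

**Lemma 1.** *For the Poisson law, $c\le a_v\le C\min(p,q)$ and*
$$\kappa(T,f)\ \ge\ U_d:=\frac{\pi^2}{3}\cdot\frac{d-1}{d}\Big(\frac4d\Big)^{1/(d-1)}.$$
*Equality holds exactly when $T$ is balanced.*

*Proof.* Let $g_r(\theta)=|1-re^{2i\theta}|^{-2/3}$, and let $\bar g_r$ be its average. Since $1-r^2=4pq/n^2$,
$$a_v=\frac{|J_v|^2}{12}\cdot\frac{4pq}{n}\cdot\bar g_r^{\,3}.$$
The function $\ln g_r$ has average zero. By Jensen's inequality $\bar g_r\ge1$, with equality only for $r=0$. Also $g_r(\theta)\le|\sin2\theta|^{-2/3}$, so $\bar g_r\le C$. This gives the bounds on $a_v$.

The product $\prod_v pq/n$ telescopes to $1/d$, and $\prod_v|J_v|=2\pi^{d-1}$. Therefore $\prod_va_v\ge(4/d)(\pi^2/3)^{d-1}$, with equality exactly when $r=0$ at every node. ∎

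The *spherical law* has $f_v(\theta)\propto|\cos\theta|^{p-1}|\sin\theta|^{q-1}$ on $J_v$. It generates the uniform distribution on the sphere. This follows by induction, as in [1, Lemma 2], from the independence of the length and direction of a Gaussian vector. Put
$$G(n)=\frac{\Gamma(\frac{n+2}6)^3}{\Gamma(\frac n2)},\qquad \gamma(n)=3\ln\frac{\Gamma(\frac{n+4}6)}{\Gamma(\frac{n+2}6)}-\ln\frac n6 .$$

**Lemma 2.** *For the spherical law, $c\le a_v\le C$ and*
$$\kappa(T,f)=\frac{d-1}{d}\cdot\frac\pi2\left(\frac{4\pi}{G(d)}\,e^{-\sum_v\gamma(n_v)}\right)^{1/(d-1)}.\tag{3}$$
*This is minimized exactly when $T$ is balanced. The minimum $K_d$ converges, as $d\to\infty$, to*
$$K_\infty=\frac{\sqrt3\,\pi}{2}\exp\Big(-\sum_{\ell\ge1}2^{-\ell}\gamma(2^\ell)\Big)\approx2.428 .$$

*Proof.* Euler's beta integral gives
$$\|f_v\|_{1/3}=\frac{m_v^2}{4}\cdot\frac{\mathrm B(\frac{p+2}6,\frac{q+2}6)^3}{\mathrm B(\frac p2,\frac q2)},\qquad\text{so}\qquad a_v=\frac{m_v^2}{8}\,e^{-\gamma(n)}\,\frac{G(p)G(q)}{G(n)}.\tag{4}$$
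The factors $G$ telescope over the tree, and $G(1)=\pi$. This proves (3). By Stirling's formula, $\gamma(n)\to0$ and $3^{n/2}G(n)$ has a finite positive limit. These two facts give the bounds on $a_v$ and the limit of (3) for balanced trees.

It remains to maximize $\sum_v\gamma(n_v)$. Put $z=n/6$. The integral formula for the digamma function gives
$$\frac{d\gamma}{dz}=-\int_0^\infty e^{-zt}\,\frac{(1-e^{-t/3})^2}{1+e^{-t/3}+e^{-2t/3}}\,dt .$$
So $\gamma$ is strictly decreasing and strictly convex. The conclusion is now a case of a theorem of Cleary, Fischer and St. John [21]. We include a short proof of this case.

For $1\le n\le d$, Taylor's formula reads
$$\gamma(n)=\gamma(d)+|\gamma'(d)|\,(d-n)+\int_1^d\gamma''(s)\,(s-n)_+\,ds .$$
It therefore suffices to show that the balanced tree maximizes $\Phi(s)=\sum_v(s-n_v)_+$ for every $s\le d$, and does so uniquely for $s=d$.

Let $F$ be the set of internal nodes with $n_v<s$, and let leaf $i$ have $\ell_i$ ancestors in $F$. Then $\sum_{v\in F}n_v=\sum_i\ell_i$. The set $F$ and the leaves form a forest of $d-|F|$ binary trees, so Kraft's equality gives $\sum_i2^{-\ell_i}=d-|F|$. Hence
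$$\Phi(s)=\sum_i\sum_{\ell=1}^{\ell_i}(s2^{-\ell}-1)\ \le\ d\sum_{\ell\ge1}(s2^{-\ell}-1)_+ .$$
The right side is the value for the balanced tree. For $s=d$, the set $F$ omits only the root, and equality forces every $\ell_i\ge L-1$. All leaves then have depth at least $L$, so $T$ is balanced by Kraft's equality. ∎

Classical spherical coordinates correspond to the tree with $n_v=2,3,\dots,d$. For that tree $\sum_v\gamma(n_v)=o(d)$, so (3) tends to the Cartesian constant $\sqrt3\pi/2$.

### 3.3 Algorithm and Main Theorems

**Theorem 1** (Optimal Constants). *As $b\to\infty$, uniformly over powers of two $d\ge2$,*
$$\begin{aligned}
\min_TD_{\rm det}(T,b)&=(3U_d+o(1))\,4^{-b},\\
\min_TD_{\rm rand}(T,b)&=(U_d+o(1))\,4^{-b},\\
\min_TD_{\rm rot}(T,b)&=(K_d+o(1))\,4^{-b}.
\end{aligned}$$
*The balanced tree attains all three constants. For every fixed unbalanced tree, $\liminf_{b\to\infty}4^bD(T,b)$ is strictly larger in each setting.*

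The lower bounds come from the next theorem, proved in Appendices A and B.

**Theorem 2** (Lower Bounds). *Let $\mathcal C$ be an angle code of rate $b$ on $T$.*

*(a) Suppose every unit vector is within angle $\delta<\pi/2$ of a codeword. Then $\tan^2\delta\ge3\kappa(T,f)4^{-b}$ for every angle law $f$. In particular, $\tan^2\delta\ge3U_d4^{-b}$ at every rate.*

*(b) For every $\eta>0$ there is a $b_0$, depending only on $\eta$, with the following property. If $b\ge b_0$ and $x$ is drawn from the spherical or the Poisson law $f$, then*
$$\mathbb E\operatorname{err}(x,\mathcal C)\ge(1-\eta)\,\kappa(T,f)\,4^{-b}.$$

For the upper bounds we use the balanced tree. Let $\alpha_\ell$ and $\beta_\ell$ be the values of $a_v$ at level $\ell$ under the spherical and Poisson laws. The Poisson densities are uniform on this tree, so $\beta_\ell=2^\ell|J_\ell|^2/12$. Hölder's inequality gives $\alpha_\ell\le\beta_\ell$.

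The algorithm rotates only small blocks. Above the blocks it uses subtractive dither [22].

> **Algorithm 1.** The parameters are the rate $b$ and a block size $k=2^j$. If $d<k$, use $k=d$.
>
> 1. *Allocate.* Put $a_\ell=\alpha_\ell$ for $\ell\le j$ and $a_\ell=\beta_\ell$ for $\ell>j$. Let $\bar a=\big(\prod_\ell a_\ell^{\,d/2^\ell}\big)^{1/(d-1)}$ and $N_\ell=\lfloor2^b\sqrt{a_\ell/\bar a}\rfloor$.
> 2. *Transform.* If $k>1$, draw one Haar matrix $S\in O(k)$ and apply it to each block of $k$ consecutive coordinates. Compute the angles. A zero block gets the angles of the first column of $S$. Any other undefined angle is set to $0$.
> 3. *Levels $\ell\le j$.* Round each angle with the $N_\ell$-point quantizer of least mean squared error for the spherical law.
> 4. *Levels $\ell>j$.* Put $\Delta_1=2\pi/N_1$, and $\Delta_\ell=\pi/(2(N_\ell-1))$ for $\ell\ge2$. Draw independent $\xi_\ell$, uniform on $[-\frac12,\frac12]$. Round each angle to the nearest point of $\{(i+\xi_\ell)\Delta_\ell:0\le i<N_\ell\}$ on the circle.
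> 5. *Decode.* Clip the angles at levels $\ell\ge2$ to $[0,\pi/2]$. Apply (1) and undo the rotation to obtain $\hat x$.

This is a random angle code of rate $b$, preceded by a block-diagonal orthogonal matrix. It uses $O(kd)$ arithmetic and trigonometric operations and $d-1$ scalar roundings.

Put $K_{d,k}=\frac{d-1}{d}\bar a$. Then $K_{d,1}=U_d$. Since $1\le\beta_\ell/\alpha_\ell\le C2^\ell$, we also have
$$K_d\le K_{d,k}\le K_d\exp\big(C\log(2k)/k\big).\tag{5}$$

**Theorem 3** (Upper Bounds). *Fix $k$. The following hold as $b\to\infty$, uniformly in $d$ and in the unit vector $x$.*

*(a) Algorithm 1 satisfies $\mathbb E\|x-\hat x\|^2\le(K_{d,k}+o(1))4^{-b}$.*

*(b) If clipping is omitted and the output is divided by a suitable number independent of $x$, the result is exactly unbiased and satisfies the same bound.*

*(c) Take $k=1$, and replace the grid in step 4 by the midpoints of $N_\ell$ equal arcs of $J_\ell$. This deterministic algorithm satisfies $\|x-\hat x\|^2\le(3U_d+o(1))4^{-b}$.*

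The proof is in Appendix C.

*Proof of Theorem 1.* A code with angular covering radius $\delta<\pi/2$ has worst-case error $\sin^2\delta$. Any other code has worst-case error $1$. So Theorem 2(a) and Lemma 1 bound $D_{\rm det}$ from below.

For $D_{\rm rand}$, draw $x$ from the Poisson law independently of $\mathcal C$. Condition on $\mathcal C$, and apply Theorem 2(b) and Lemma 1. For $D_{\rm rot}$, draw $x$ uniformly. Given $(S,\mathcal C)$, the vector $Sx$ is still uniform, so Theorem 2(b) and Lemma 2 apply. The equality cases of the two lemmas give the statement about unbalanced trees.

The three upper bounds follow from Theorem 3(c), from Theorem 3(a) with $k=1$, and from Theorem 3(a) and (5) with $k$ arbitrarily large. ∎

**Corollary 1.** *For integer $b\to\infty$, there is an unbiased quantizer with fixed-rate scalar codebooks that uses at most $bd$ bits and has expected squared error at most $(2.67+o(1))4^{-b}$. The bound is uniform over powers of two $d$ and unit inputs. For each $b$, the running time is linear in $d$.*

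*Proof.* Use Theorem 3(b) with $k=32$ and rate $b'=b-\frac1b+\frac{b-1}{d-1}$. Pack the indices in groups of $b$ as mixed-radix integers. Each group wastes less than one bit, so the total length is at most $b'(d-1)+\frac{d-1}b+1=bd$. The error is at most
$$(K_{d,32}+o(1))\,4^{-(b-1)/(d-1)}\,4^{-b}.$$
Formula (4) gives $\alpha_1,\dots,\alpha_5\approx6.5797,\ 0.7215,\ 1,\ 1.1780,\ 1.2711$. Hence
$$\lim_{d\to\infty}K_{d,32}=\Big(\frac{8\pi^2}{3}\Big)^{1/32}\prod_{\ell\le5}\alpha_\ell^{2^{-\ell}}\approx2.665 .$$
So $K_{d,32}<2.67$ for all but finitely many $d$. For each remaining $d$, the factor $4^{-(b-1)/(d-1)}$ tends to zero. ∎

## 4 Consequences for KV Cache Quantization

**Normalization.** Theorem 3(c) uses no randomness and stores no scale other than the norm. The tree alone therefore removes the need for per-block normalization. At high rate and large $d$, a rotation improves on dithering by $\frac12\log_2\frac{\pi^2/3}{K_\infty}\approx0.219$ bits per coordinate.

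**Joint quantization.** Every spherical code is a joint quantizer of the angles. By Fact 2 and Theorem 1, joint quantization lowers the error by a factor approaching $K_\infty$ at high rate and large $d$, even though the angles are independent. This corrects the remark in [1, Section 3.3].

**Tuning the code to each vector.** An implementation might try several rotations, trees or codebooks and record the best one. At a fixed large rate, $o(d)$ bits of such information do not remove the loss.

**Corollary 2.** *Let $(S_i,\mathcal C_i)$, $1\le i\le2^s$, be orthogonal matrices and angle codes of rate $b$ on arbitrary trees. For uniform $x$,*
$$\Big(\mathbb E\min_i\operatorname{err}(S_ix,\mathcal C_i)\Big)^{1/2}\ \ge\ \big(\sqrt{K_d}-o(1)\big)\,2^{-b}-C\sqrt{(s+1)/d},$$
*where $o(1)$ depends only on $b$ and vanishes as $b\to\infty$.*

*Proof.* The function $F_i(x)=\operatorname{err}(S_ix,\mathcal C_i)^{1/2}$ is the distance to a cone, so it is $1$-Lipschitz. Fact 3 gives $\mathbb EF_i\ge(\mathbb EF_i^2)^{1/2}-C/\sqrt d$. With a union bound, it also gives $\mathbb E\max_i|F_i-\mathbb EF_i|\le C\sqrt{(s+1)/d}$. Now apply Theorem 2(b) and Lemma 2 to each $\mathbb EF_i^2$. ∎

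### 4.1 A Comparison at Practical Size

The implementation in [1] uses four levels with $4,2,2,2$ bits, and a $16$-bit radius for every $16$ coordinates. For $d=128$ this is $496$ bits. We ignore the rounding of radii on both sides of the comparison.

Take a Haar rotation and any fixed codebook at each level. If an angle has density at most $F$ and its codebook has $N$ points, its rounding error is at most $t$ with probability at most $2NFt$. Hence $\mathbb E\cos(\theta-\hat\theta)\le\operatorname{sinc}\frac1{2NF}$. The four densities have maxima $\frac1{2\pi},1,\frac32,\frac{35}{16}$. By recursion (12) below, the expected inner product of a block's direction with its reconstruction is the product of these four expected cosines. The expected squared error is therefore at least
$$2\Big(1-\operatorname{sinc}\tfrac\pi{16}\,\operatorname{sinc}\tfrac18\,\operatorname{sinc}\tfrac1{12}\,\operatorname{sinc}\tfrac2{35}\Big)>0.0213 .$$

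Now run Algorithm 1 with $k=1$, replacing step 1 by the widths $4,3,4,4,4,5,6$ at the seven levels. With one $16$-bit radius, this also uses $496$ bits. By (13) below, its expected squared error on every unit vector is at most $\sum_\ell\Delta_\ell^2/12<0.0201$. It is more accurate at equal storage, and it uses no rotation.

Like the theorem in [1], these results concern reconstruction error. A full rotation also spreads the error over all directions, which matters for individual attention scores. We make no claim about model quality.

## 5 Conclusion

We found the optimal high-rate error of angle-by-angle quantization with no randomness, with random codebooks, and with a random rotation. PolarQuant's tree and scalar codebooks become optimal in this class once the codebook sizes are chosen by level. The remaining gap is about $0.64$ bits per coordinate. Closing it requires leaving Definition 1, for example through joint codebooks. We leave open the optimal constant when the preconditioner is only a random permutation.

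## Appendix A. Proof of Theorem 2(a)

At each node, the codebook gives points on an ellipse from which a prescribed arc of a concentric circle must be visible. We count these points with the invariant measure from the classical Jacobi–Bertrand proof of Poncelet's porism (see [23]).

**Lemma 3.** *Let $A,B>0$, and put*
$$\omega(\varphi)=\sqrt{A^2\cos^2\varphi+B^2\sin^2\varphi},\qquad F(\theta,\varphi)=\sqrt{1+A^2}\cos\theta\cos\varphi+\sqrt{1+B^2}\sin\theta\sin\varphi .$$
*For every $\theta$, the arc $I(\theta)=\{\varphi:F(\theta,\varphi)\ge1\}$ satisfies $\int_{I(\theta)}d\varphi/\omega(\varphi)\le2$.*

*Proof.* The point $P=(\sqrt{1+A^2}\cos\theta,\sqrt{1+B^2}\sin\theta)$ lies outside the unit circle. The endpoints of $I(\theta)$ are $\varphi_\pm(\theta)=\arg P\pm\arccos(1/\|P\|)$. They are smooth, and each increases by $2\pi$ when $\theta$ does.

Direct calculation gives
$$F^2+(\partial_\theta F)^2=1+\omega(\varphi)^2,\qquad F^2+(\partial_\varphi F)^2=1+\omega(\theta)^2 .$$
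Differentiating $F(\theta,\varphi_\pm(\theta))=1$ therefore gives $|\varphi_\pm'|=\omega(\varphi_\pm)/\omega(\theta)$. These derivatives never vanish, so both are positive. Hence
$$\frac{d}{d\theta}\int_{\varphi_-}^{\varphi_+}\frac{d\varphi}{\omega(\varphi)}=\frac1{\omega(\theta)}-\frac1{\omega(\theta)}=0 .$$
At $\theta=0$ the arc is $|\varphi|\le\arctan A$. Substituting $\tan\varphi=At$ shows that the integral equals
$$2\int_0^1\frac{dt}{\sqrt{(1+A^2t^2)(1+B^2t^2)}}\le2 .\qquad∎$$

For an internal node $v$, let $\mathcal C_v$ be the code on its subtree, and put
$$c_v=\min_{\|z\|=1}\max_{y\in\mathcal C_v}\langle z,y\rangle\le1 .$$
Let $z_v$ attain the minimum. At a leaf $i$, put $c_i=z_i=1$. By hypothesis, $c_{\rm root}\ge\cos\delta>0$.

For $\varphi\in J_v$, test $\mathcal C_v$ on the unit vector $(\cos\varphi\,z_u,\sin\varphi\,z_w)$. If $u$ is internal, then $\cos\theta\cos\varphi\ge0$ for all $\theta\in\Theta_v$, and $\langle z_u,y_u\rangle\le c_u$. If $u$ is a leaf, then $\langle z_u,y_u\rangle=c_u$. The same holds for $w$, with sines. Thus
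$$c_v\le\max_{\theta\in\Theta_v}\big(c_u\cos\theta\cos\varphi+c_w\sin\theta\sin\varphi\big)\qquad\text{for all }\varphi\in J_v.\tag{6}$$
Taking $\varphi=0$ and $\varphi=\pi/2$ shows that $c_v>0$ implies $c_u,c_w\ge c_v$. So every $c_v$ is positive.

Fix $0<c'<c_v$, and put $A^2=(c_u/c')^2-1$ and $B^2=(c_w/c')^2-1$. By (6), the arcs $I(\theta)$ with $\theta\in\Theta_v$ cover $J_v$. Lemma 3 gives $\int_{J_v}d\varphi/\omega\le2N_v$. By Hölder's inequality and the definition of an angle law,
$$\|f_v\|_{1/3}\le\Big(\int_{J_v}f_v\,\omega^2\Big)\Big(\int_{J_v}\frac1\omega\Big)^2\le\frac{pA^2+qB^2}{n}\cdot4N_v^2 .$$

Put $t_v=c_v^{-2}-1\ge0$ at every node, and let $c'\uparrow c_v$. Then $A^2$ tends to $(t_v-t_u)/(1+t_u)\le t_v-t_u$, and likewise for $B^2$. We obtain
$$\frac{3a_v}{N_v^2}\le n_vt_v-n_ut_u-n_wt_w .$$
Summed over $v$, the right side telescopes to $d\,t_{\rm root}\le d\tan^2\delta$. Inequality (2) completes the proof. ∎

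## Appendix B. Proof of Theorem 2(b)

Fact 1 is not enough here, for three reasons. The encoder need not round the angles separately, the densities vary with $d$, and some codebooks may stay small as $b$ grows. We begin with a scalar bound that is uniform in the density.

**Lemma 4.** *For every $\eta\in(0,1)$ there is an $M\ge1$ with the following property. Let $\theta$ have any of the spherical or Poisson densities $f_v$, and let $R\subset\mathbb R^2$ be a union of $N$ rays from the origin. Then*
$$\mathbb E\operatorname{dist}(e(\theta),R)^2\ge(1-\eta)\,\frac{\|f_v\|_{1/3}}{12(N+M)^2}.$$

*Proof.* Let $g=f_v^{1/3}$ and $\zeta=\eta/5$. We first find a step function $0\le g_0\le g$ with $\int g_0\ge(1-\zeta)\int g$, whose number of steps is bounded in terms of $\zeta$ alone.

*Poisson law.* Here $g$ is proportional to $g_r$, which is monotone on each quadrant and has integral at least $\pi/2$ there. Cut the quadrant into arcs of equal length $s$, and take the infimum on each arc. By monotonicity, the loss is at most the integral of $g_r$ over one end arc. Since $g_r\le|\sin2\theta|^{-2/3}$, this is $O(s^{1/3})$ uniformly in $r$.

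*Spherical law.* On each quadrant, $g$ is continuous and log-concave. Split the quadrant at a maximum, and parametrize each part so that $g$ is nonincreasing from $t=0$. If $g$ reaches $(\zeta/2)g(0)$ at some $t_0$, log-concavity gives $g(t_0+t)\le(\zeta/2)g(t)$. Discarding $t>t_0$ therefore loses at most a fraction $\zeta/2$ of the integral. On the rest, round $g/g(0)$ down to a power of $1-\zeta/2$. This uses $O(\zeta^{-1}\log(1/\zeta))$ steps and loses at most another fraction $\zeta/2$.

Now add to $R$ the four half-axes and the rays through the breakpoints of $g_0$. Add $O(1/\zeta)$ further rays so that consecutive rays are at most $\zeta$ apart. This only decreases the distance to $R$. The rays cut $J_v$ into at most $N+M$ arcs $I$, with $M$ depending only on $\zeta$. On each arc, $g_0$ has a constant value $g_I$.

At angle $t$ from the nearer end of $I$, the distance to the rays is $\sin t\ge(1-\zeta)t$. So the expectation is at least
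$$\frac{(1-\zeta)^2}{12}\sum_I(g_I|I|)^3\ \ge\ \frac{(1-\zeta)^2\,(\int g_0)^3}{12(N+M)^2}\ \ge\ \frac{(1-\zeta)^5\,\|f_v\|_{1/3}}{12(N+M)^2}.\qquad∎$$

We now prove the theorem with $6\eta$ in place of $\eta$, for $\eta\le1/10$. Write $D=\mathbb E\operatorname{err}(x,\mathcal C)$ and $\kappa=\kappa(T,f)$. We may assume $D\le\kappa4^{-b}$.

**Step 1: splitting the error of the best encoder.** Let $R_v$ be the union of the rays through $e(\theta)$, $\theta\in\Theta_v$. Put $h_i=x_i$ at the leaves. At internal nodes define
$$P_v=(h_u,h_w),\qquad h_v=\max\Big(0,\ \max_{\theta\in\Theta_v}\langle P_v,e(\theta)\rangle\Big).$$
In (1), the coefficient of an internal child is nonnegative. By induction, $\langle x_v,y\rangle\le h_v$ for every codeword $y$ of the subtree at $v$. Hence $\operatorname{err}(x,\mathcal C)\ge1-h_{\rm root}^2$.

By Pythagoras, $\operatorname{dist}(P_v,R_v)^2=h_u^2+h_w^2-h_v^2$. Summing over the internal nodes $v'$ of the subtree at $v$ gives
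$$\|x_v\|^2-h_v^2=\sum_{v'\preceq v}\operatorname{dist}(P_{v'},R_{v'})^2 .\tag{7}$$
Put $Z_v=d\cdot\mathbb E\operatorname{dist}(P_v,R_v)^2$. Then $\sum_vZ_v\le dD$.

**Step 2: the contribution of one node.** For an internal node $u$, the function $h_u$ is positively homogeneous in $x_u$. So $\rho_u=h_u/\|x_u\|\in[0,1]$ depends only on the angles in the subtree at $u$. At a leaf put $\rho_u=1$. Then
$$P_v=\|x_v\|\,\Lambda\,e(\theta_v),\qquad\Lambda=\operatorname{diag}(\rho_u,\rho_w).$$
The norm $\|x_v\|$ depends only on the angles above $v$. Thus $\|x_v\|$, $\Lambda$ and $\theta_v$ are independent.

When $\Lambda$ is invertible, $\Lambda^{-1}R_v$ is again a union of $N_v$ rays, and
$$\operatorname{dist}(\Lambda e(\theta_v),R_v)\ge\min(\rho_u,\rho_w)\operatorname{dist}(e(\theta_v),\Lambda^{-1}R_v).$$
When $\Lambda$ is singular, the minimum is zero. Conditioning on $\Lambda$ and applying Lemma 4, we get
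$$Z_v\ge(1-\eta)\,\mathbb E\big[\min(\rho_u,\rho_w)^2\big]\,\frac{a_v}{(N_v+M)^2}.\tag{8}$$

**Step 3: few nodes are exceptional.** Call an internal node $u$ *bad* if $\mathbb E\rho_u^2<1-\eta$. By (7) and independence, a bad node satisfies
$$\sum_{v\preceq u}Z_v=n_u(1-\mathbb E\rho_u^2)>\eta n_u .$$
The maximal bad nodes have disjoint subtrees, and these subtrees contain all bad nodes. So there are at most $dD/\eta$ bad nodes.

Let $X$ be the set of internal nodes that have a bad child or have $N_v<M/\eta$. If $v$ has no bad child, then
$$\mathbb E\min(\rho_u,\rho_w)^2\ge\mathbb E\rho_u^2+\mathbb E\rho_w^2-1\ge1-2\eta .$$
If also $N_v<M/\eta$, then (8) and $a_v\ge c$ bound $Z_v$ below by a positive number depending only on $\eta$. It follows that
$$|X|=O_\eta(dD),\qquad\text{and}\qquad Z_v\ge(1-5\eta)\frac{a_v}{N_v^2}\quad\text{for }v\notin X.\tag{9}$$

**Step 4: the exceptional nodes save few bits.** Let $s_v=\min(p,q)$. For $s\ge1$, at most $d/s$ nodes have $s_v\ge s$. Indeed, these are the branching nodes of the subtree formed by the nodes with at least $s$ leaves. That subtree has at most $d/s$ terminal nodes, because their leaf sets are disjoint.

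Consequently, every set $Y$ of internal nodes satisfies
$$\sum_{v\in Y}\ln s_v\le\sum_{i\ge0}\min(|Y|,\,de^{-i})\le3\sqrt{|Y|\,d}.\tag{10}$$
Lemmas 1 and 2 give $c\le a_v\le Cs_v$. Applying (10) to all internal nodes shows that $\kappa$ is bounded by an absolute constant. Hence $|X|=O_\eta(d4^{-b})$.

Put $\lambda=4^{-b}(\prod_va_v)^{1/(d-1)}$, so that $\lambda\ge c4^{-b}$. The rate constraint says that $\sum_v\ln\frac{a_v}{\lambda N_v^2}\ge0$. Using $t\ge1+\ln t$ and $N_v\ge1$, we find
$$\frac1\lambda\sum_{v\notin X}\frac{a_v}{N_v^2}\ \ge\ \sum_{v\notin X}\Big(1+\ln\frac{a_v}{\lambda N_v^2}\Big)\ \ge\ d-1-\sum_{v\in X}\Big(1+\ln\frac{a_v}\lambda\Big).\tag{11}$$
By (10), the last sum is at most
$$C(b+1)|X|+3\sqrt{|X|\,d}=O_\eta(d\,2^{-b}).$$
This is at most $\eta(d-1)$ once $b\ge b_0(\eta)$. Combining (9) and (11),
$$dD\ \ge\ (1-6\eta)(d-1)\lambda\ =\ (1-6\eta)\,d\,\kappa\,4^{-b}.\qquad∎$$

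## Appendix C. Proof of Theorem 3

Let $y_v$ and $\hat y_v$ be the vectors (1) built from the true and the decoded angles, and put $E_v=\|y_v-\hat y_v\|^2$. Then
$$\langle y_v,\hat y_v\rangle=\cos\theta_v\cos\hat\theta_v\,\langle y_u,\hat y_u\rangle+\sin\theta_v\sin\hat\theta_v\,\langle y_w,\hat y_w\rangle.\tag{12}$$
Since all these vectors have unit length, this is equivalent to
$$E_v=2-2\cos(\theta_v-\hat\theta_v)+\cos\theta_v\cos\hat\theta_v\,E_u+\sin\theta_v\sin\hat\theta_v\,E_w .$$
At level $1$ we have $E_u=E_w=0$. At higher levels both angles lie in $[0,\pi/2]$, so the last two coefficients are nonnegative and sum to at most $1$.

The pair $(\theta_v,\hat\theta_v)$ is independent of $(E_u,E_w)$. For $\ell\le j$, this holds because each rotated block has a uniform direction, and hence independent angles. For $\ell>j$, the angle $\theta_v$ does not depend on $S$, and $\hat\theta_v$ depends only on $\xi_\ell$.

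Suppose $\sigma_\ell^2$ bounds the mean squared angular error at every node of level $\ell$. Then $\mathbb EE_v\le\sigma_\ell^2+\max(\mathbb EE_u,\mathbb EE_w)$, and so
$$\mathbb E\|x-\hat x\|^2\le\sum_{\ell=1}^L\sigma_\ell^2 .\tag{13}$$

**Part (a).** We have $a_\ell\ge c$ and $\bar a\le\frac{d}{d-1}U_d\le2\pi^2/3$. So all $N_\ell$ tend to infinity with $b$, uniformly in $d$ and $\ell$.

For $\ell>j$, the nearest point of the infinite grid $(\mathbb Z+\xi_\ell)\Delta_\ell$ is almost surely one of the $N_\ell$ listed points, modulo $2\pi$. The error before clipping is therefore uniform on $[-\Delta_\ell/2,\Delta_\ell/2]$. Clipping can only reduce it, so we may take $\sigma_\ell^2=\Delta_\ell^2/12$. For the boundedly many levels $\ell\le j$, we apply Fact 1. In both cases,
$$\sigma_\ell^2=(1+o(1))\,\frac{2^{-\ell}a_\ell}{N_\ell^2}=(1+o(1))\,2^{-\ell}\,\bar a\,4^{-b},$$
uniformly in $d$ and $\ell$. Since $\sum_{\ell\le L}2^{-\ell}=(d-1)/d$, inequality (13) proves (a).

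**Part (b).** Without clipping, $\mathbb E\,e(\hat\theta_v)=\operatorname{sinc}(\Delta_\ell/2)\,e(\theta_v)$ at each level $\ell>j$. Moreover, $\operatorname{sinc}(\Delta_\ell/2)\ge1-\sigma_\ell^2/2$.

Suppose $k>1$. Let $Q$ be the quantizer of directions in $\mathbb R^k$ given by step 3. The map $z\mapsto\mathbb E\,S^\top Q(Sz)$ on unit vectors commutes with $O(k)$, so it equals $\mu_0z$ for some constant $\mu_0$. Applying (13) to one block gives $\mu_0\ge1-\frac12\sum_{\ell\le j}\sigma_\ell^2$. For $k=1$, put $\mu_0=1$.

Each output block is its decoded direction times one sine or cosine from each level above $j$. These factors are independent. Thus, for large $b$,
$$\mathbb E\hat x=\mu x,\qquad\mu=\mu_0\prod_{\ell>j}\operatorname{sinc}(\Delta_\ell/2)\ \ge\ 1-\tfrac12\sum_\ell\sigma_\ell^2>0 .$$
The estimate $\hat x/\mu$ is unbiased. Since $\|\hat x\|=1$, its mean squared error is exactly $\mu^{-2}-1$, which is at most $(1+o(1))\sum_\ell\sigma_\ell^2$.

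**Part (c).** With midpoints, every angular error at level $\ell$ is at most $|J_\ell|/(2N_\ell)$. So (13) holds deterministically with $\sigma_\ell^2=3\cdot2^{-\ell}\beta_\ell/N_\ell^2$. Summing as in part (a) gives $(3U_d+o(1))4^{-b}$. ∎
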